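# Wide Enough to Memorize? The First-Layer Width of Threshold and Spiking Networks on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with discrete activations cannot distinguish two inputs that its first hidden layer encodes identically, however deep it is. We determine how wide this layer must be to memorize $n$ random points of $[0,1]^d$. For threshold neurons this is the problem of separating random points by hyperplanes, whose answer Har-Peled and Jones (2018) placed between $n^{2/(d+1)}\log\log n/\log n$ and $n^{2/(d+1)}$. We show that neither bound is tight. For all $d\ge2$, and up to universal constants, the answer is
$$\min\{d,\log n\}\,\big(n^2/\log n\big)^{1/(d+1)}.$$
For $d\le\sqrt n$, this width is already necessary to fit one random labeling, under any input distribution. We also obtain matching bounds for quantized neurons of any precision and for leaky integrate-and-fire neurons of any latency. These extensions use the description of a spiking layer by few families of parallel hyperplanes, due to Nguyen et al. (2025).

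## 1 Introduction

The ability to fit arbitrary labels is one of the oldest measures of the power of a neural network. Baum (1988) showed that about $n/d$ threshold neurons memorize $n$ points in general position in $\mathbb R^d$. On well-separated data, deep threshold networks need only about $\sqrt n$ neurons (Vershynin, 2020; Rajput et al., 2021). These deep constructions begin by giving each input its own binary code. Depth cannot reduce the cost of that step, since information lost in the first layer is never recovered.

For random data, the order of this cost has remained undetermined, even in the plane. It equals the least number of hyperplanes that put every sample in a different cell. Counting cells suggests $n^{1/d}$ hyperplanes, while a layer chosen independently of the data needs about $n^{2/d}$. Har-Peled and Jones (2018) found the correct exponent, $2/(d+1)$, and left a gap of $\log n/\log\log n$.

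We close this gap and extend the result to spiking neural networks. Nguyen et al. (2025) showed that the input partition of a leaky integrate-and-fire (LIF) network is created by its first layer. Each neuron contributes $O(T^2)$ parallel hyperplanes over $T$ time steps, rather than exponentially many, which yields a sharp count of regions. We use this count in our lower bound for quantized and LIF neurons. In fixed dimension, memorization becomes possible when
$$(\text{number of regions})\times\log(\text{number of distinguishable first layers})\asymp n^2 .$$

**Contributions.**

- We prove a lower bound on the first-layer width needed to fit random labels. It holds for every input distribution and arbitrary later layers (Theorem 3.4).
- We prove a matching upper bound for uniform inputs (Theorem 4.1). This determines the order of the separation number of random points, uniformly in the dimension (Corollary 4.2).
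- Both bounds cover quantized and LIF neurons. For fixed $d\ge 2$ and latency $T$, the optimal LIF width is of order $1+\big(n^2/(T^{2d}\log n)\big)^{1/(d+1)}$.

**Related work.** The closest results are those of Har-Peled and Jones (2018). For fixed $d$, they show that $O(n^{2/(d+1)})$ hyperplanes suffice in expectation, and that $\Omega(n^{2/(d+1)}\log\log n/\log n)$ are necessary with high probability. We know of no later improvement of either bound. Nguyen et al. (2025) mention point separation in connection with regular grids, but do not study memorization of random data. Appendix C credits the origins of the other techniques we use.

## 2 The network model and the memorization problem

Let $H=\mathbf 1_{[0,\infty)}$. Logarithms are natural, and $c,C,C_0,C_1$ denote positive universal constants. Throughout, $n\ge4$ and $d\ge2$.

A **first layer** of width $w$ is a map $F=(F_1,\dots,F_w)$ on $\mathbb R^d$. Each neuron acts on its own current $z=\langle a,x\rangle+b$, and all neurons are of one of the following types.

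1. **Quantized neurons.** The output is $\sum_{j=1}^K H(z-j/K)$. The case $K=1$ is the **threshold neuron**.
2. **LIF neurons of latency $T$.** The output is the spike train $(s(t))_{t\le T}$, where
$$s(t)=H\big(\beta u(t-1)+z-\vartheta\big),\qquad u(t)=\beta u(t-1)+z-\vartheta s(t).$$
The parameters $u(0)\in\mathbb R$, $\beta\in[0,1]$ and $\vartheta>0$ may be learned separately for each neuron. For this type we set $K=T(T+1)/2$.

We call $F(x)$ the **code** of $x$.

**Definition 2.1 (Memorization and separation width).** For points $X=(x_1,\dots,x_n)$ and labels $y\in\{0,1\}^n$, let $\operatorname{mem}(X,y)$ be the least width of a first layer that gives different codes to differently labeled points. Let $\operatorname{sep}(X)$ be the least width of a first layer that gives different codes to all points.

Clearly $\operatorname{mem}(X,y)\le\operatorname{sep}(X)$. Our bounds are expressed through
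$$\ell=\frac{\log n}{\log(K+1)},\qquad Z=\Big(\frac{n^2}{K^d\log n}\Big)^{1/(d+1)},\qquad \Psi=\min\{d,1+\ell\}\cdot\max\{1,Z\}.$$

## 3 Limits imposed by the first layer

### 3.1 Elementary properties

The first statement connects Definition 2.1 to complete networks.

**Proposition 3.1 (Bottleneck).** A first layer extends to a network that fits $(X,y)$ if and only if it gives different codes to differently labeled points. One further hidden layer of the same neuron type and an affine readout then suffice.

We need two counts. The first is due to Nguyen et al. (2025). The second shows that learning the temporal parameters costs only $O(\log T)$ bits per parameter.

**Lemma 3.2 (Codes and partitions).**

(i) A first layer of width $w$ produces at most $\sum_{i=0}^dK^i\binom wi$ codes.

(ii) On any list of $N\ge2$ points, the first layers of width $w$ induce at most $\exp(Cwd\log(NK))$ partitions.

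### 3.2 A distribution-free lower bound

**Lemma 3.3 (Uniform birthday bound).** Consider a class of maps, each taking at most $R$ values, that induces at most $\Pi$ partitions on any list of $n^2$ points. Draw $n$ i.i.d. points with independent fair labels. The probability that some map in the class separates all differently labeled points is at most
$$4\Pi\exp\Big(-\frac{n^2}{64\max\{R,n\}}\Big).$$

**Theorem 3.4 (Lower bound).** Let $X$ consist of $n$ i.i.d. points from any distribution on $\mathbb R^d$. With probability at least $1-1/n$, we have $\operatorname{sep}(X)\ge c\Psi$. If $d\le\sqrt n$ and $y$ consists of independent fair labels, the same statement holds for $\operatorname{mem}(X,y)$.

*Proof sketch.* Lemma 3.3 forces $R\log\Pi\gtrsim n^2$. For $w\ge d$, Lemma 3.2 turns this into $(eKw/d)^d\,wd\log n\gtrsim n^2$, and hence $w\gtrsim dZ$. Appendix B.1 gives the full proof. ∎

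**Remark (Untrained first layers).** Taking $\Pi=1$ shows that a first layer chosen independently of the data needs $\Omega(n^2)$ codes to succeed with probability $1/2$. For threshold neurons and fixed $d$, this means width $\Omega(n^{2/d})$. By Theorem 4.1, adapting the first layer saves a power of $n$.

## 4 Separating random points by parallel hyperplanes

**Theorem 4.1 (Upper bound).** Let $X$ consist of $n$ independent uniform points of $[0,1]^d$. Then $\mathbb E\operatorname{sep}(X)\le C\Psi$. For threshold neurons, $\operatorname{sep}(X)\le C\Psi$ also holds with probability $1-o(1)$ as $n\to\infty$, uniformly in $d$.

*Proof sketch.* Let $m\asymp\max\{1,Z\}$. A product partition built from $O(md)$ neurons leaves $O(m\log(mK))$ pairs unseparated. Spending one neuron on each pair would be too costly. We plant $k$ of the pairs across the hyperplanes of a random neuron and show that this barely changes their joint law, even for logarithmically large $k$. Consequently $k$ additional pairs cost only $O(1)$ additional neurons in expectation. Summing these increments gives $O(m)$. Appendix B.2 gives the full proof. ∎

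**Corollary 4.2 (Separation of random points).** With probability $1-o(1)$, uniformly in $d\ge2$, the least number of hyperplanes separating $n$ uniform points of $[0,1]^d$ lies within universal constant factors of
$$\min\{d,\log n\}\,(n^2/\log n)^{1/(d+1)}.$$
In the plane, it is $\Theta\big(n^{2/3}/(\log n)^{1/3}\big)$.

This is the case $K=1$ of Theorems 3.4 and 4.1.

**Remark (Spike timing versus spike counts).** For $\beta=\vartheta=1$ and $u(0)=0$, the total spike count is a quantized neuron with $K=T$. The full train has $K\asymp T^2$. For fixed $d$, reading spike times therefore reduces the optimal width by a factor of order $T^{d/(d+1)}$, until the width becomes constant.

**Remark (Other distributions).** The proof of Theorem 4.1 bounds the width for a uniform Poisson sample. By thinning, it extends to any density on the cube that is bounded by a constant, with $C$ depending on that constant. The restriction $d\ge2$ is necessary, since $n$ points on a line need $n-1$ thresholds.

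## 5 Conclusion

For uniform random data, we have determined the first-layer width needed for separation, up to universal constants, in terms of sample size, dimension, and precision or latency. When $d\le\sqrt n$, fitting one random labeling requires the same width. Our upper bound is an existence proof. Finding such a layer efficiently, and identifying the leading constant, remain open.

## A Roadmap to the Appendix

Appendix B.1 proves the counting statements and the lower bound. Appendix B.2 proves an abstract covering lemma, constructs a product partition, and applies the lemma to the pairs that this partition leaves unseparated. Appendix C discusses related techniques.

## B Proofs

### B.1 Proofs of Section 3

We use three published results.

- **Parallel families** (Nguyen et al., 2025). In $\mathbb R^d$, $w$ families of at most $K$ parallel hyperplanes each create at most $\sum_{i\le d}K^i\binom wi$ open regions.
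- **Balanced words** (Mignosi, 1991). A binary word is balanced if the numbers of ones in any two contiguous subwords of equal length differ by at most one. There are at most $(T+1)^3$ balanced words of length $T$.
- **Warren's bound** (see Goldberg and Jerrum, 1995). A list of $P$ real polynomials of degree at most $D$ in $v$ variables has at most $(8eDP)^v$ sign patterns in $\{-,0,+\}^P$.

#### B.1.1 The bottleneck

*Proof of Proposition 3.1.* Necessity is immediate. For sufficiency with quantized neurons, choose a linear functional $Y$ that is injective on the observed codes. With large weights, a second-layer neuron computes $K\,H(Y-y_*)$ on the sample, for any prescribed $y_*$. Affine combinations of these step functions take arbitrary values on the distinct codes.

For LIF neurons, the functional $Y=\sum_j2^{Tj}\sum_t2^{t-T}s_j(t)$ is injective on codes. Give a second-layer neuron the weights $2^{Tj}$, leak $1/2$, threshold $1$, bias $b=(1-y_*+A2^{-T})/2$ and initial potential $2b-A$. Until it first spikes, the bias and initial potential contribute $1-y_*-A(2^{-t}-2^{-T})$ at time $t$. For large $A$, the neuron is silent before time $T$ and outputs $H(Y-y_*)$ at time $T$. We conclude as before. ∎

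#### B.1.2 Counting codes and partitions

*Proof of Lemma 3.2.* Rescale a LIF neuron so that $\vartheta=1$, and let $N(t)=\sum_{j\le t}s(j)$. Compare two runs with the same leak, marking the second by primes, and put $D(t)=N'(t)-N(t)$. Summation by parts gives
$$u'(t)-u(t)=\beta^t\big(u'(0)-u(0)\big)+(z'-z)\sum_{i<t}\beta^i-D(t)+(1-\beta)\sum_{j=1}^{t-1}\beta^{t-1-j}D(j).\tag{1}$$

(i) Suppose $u'(0)=u(0)$ and $z'\ge z$. If $D\ge0$ up to time $t$ and $D(t)=0$, then (1) gives $u'(t)\ge u(t)$, so $s'(t+1)\ge s(t+1)$. By induction, every $N(t)$ is nondecreasing in $z$. The sum $\sum_tN(t)\in\{0,\dots,K\}$ thus increases whenever the train changes.

For either neuron type, the level sets of the output are therefore at most $K+1$ intervals of currents. Choose one input for each code. For each neuron, at most $K$ parallel hyperplanes avoiding these inputs separate those with different outputs. Distinct codes then lie in distinct open regions, and the bound for parallel families applies.

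(ii) We first count LIF trains over all parameter values. If $z>1$, a spike is followed only by spikes. If $z<0$, a silent step is followed only by silent steps.

If $z\in[0,1]$, the interval $[0,1)$ is invariant for the potential. Before the step that enters this interval, the output is constant. Inside the interval the train is balanced. To see this, take $z'=z$ and $u(0),u'(0)\in[0,1)$. If $D\le1$ up to time $t$ and $D(t)=1$, then (1) gives
$$u'(t)-u(t)\le\beta^t-1+(1-\beta^{t-1})\le0,$$
so $D(t+1)\le1$. By symmetry, $|D|\le1$ at all times.

Every train thus consists of a constant run, at most one further letter, and a balanced word. There are at most $4(T+1)^4$ such trains.

Given the input and the preceding spikes, $s(t)$ is determined by the sign of a polynomial of degree at most $T+1$ in the $d+4$ parameters. At most $4NT(T+1)^4$ polynomials therefore determine a neuron's outputs on $N$ points. For a quantized neuron, $NK$ affine functions suffice. Apply Warren's bound and multiply over the $w$ neurons. ∎

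#### B.1.3 The lower bound

*Proof of Lemma 3.3.* We may assume $R\ge n$. Draw a pool of $n^2$ i.i.d. points. Then draw $n$ independent uniform indices from the pool, each with a fresh fair label. The indices are distinct with probability at least $1/2$, and on this event the labeled sample has the required law.

Condition on the pool and fix one of its at most $\Pi$ partitions. Let $p_1,\dots,p_R$ be the relative class sizes, allowing zeros. Let $P_k$ be the probability that no class receives both labels in $k$ draws.

The sequence $P_k$ is nonincreasing, and a Poisson variable of mean $n/2$ is at most $n$ with probability at least $1/2$. Poissonization therefore gives
$$\tfrac12P_n\le\exp\Big(-\sum_jG(np_j/4)\Big),\qquad G(s)=-\log\big(1-(1-e^{-s})^2\big).$$
The derivative $G'(s)=1-1/(2e^s-1)$ is increasing, and $G(s)\ge s^2/4$ on $[0,1]$. By Jensen's inequality, the sum is at least $R\,G(n/(4R))\ge n^2/(64R)$. Take a union bound over partitions and divide by the probability that the indices are distinct. ∎

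*Proof of Theorem 3.4.* If $d>\sqrt n$, then $Z\le C$, and separation requires $(K+1)^w\ge n$. Hence $w\ge\max\{1,\ell\}\ge c\Psi$. It remains to bound $\operatorname{mem}$ when $d\le\sqrt n$.

Let $w=\lfloor c\Psi\rfloor$, where $c\le1/(4e)$ is small. If $w=0$, it suffices to note that both labels occur with probability $1-2^{1-n}\ge1-1/n$.

Suppose $w\ge1$. Then $K\le n^2$, since otherwise $\Psi\le2$. Lemma 3.2 gives $\log\Pi\le C_1wd\log n$, where we take $C_1\ge1$. Let $R$ be the bound in Lemma 3.2(i). We claim that
$$C_1\,wd\log n\cdot\max\{R,n\}\le n^2/128.\tag{2}$$

If $d\le\log n$, then $Z\le n^{2/3}$, and otherwise $Z\le e^2$. Thus $\Psi d\log n\le Cn^{2/3}\log^3n$. For small $c$, this proves (2) when $R\le n$.

If $R>n$, then $R\le(K+1)^w$ implies $w>\ell$. Hence $w\le c\Psi\le2cw\max\{1,Z\}$, so $Z\ge1/(2c)$. It follows that $w\le cdZ$ and $w':=\max\{w,d\}\le2cdZ$. Therefore
$$R\le(eKw'/d)^d\le(2ecKZ)^d,\qquad wdR\log n\le c\,d^2(2ec)^dn^2\le2cn^2 .$$
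This proves (2) for small $c$.

By Lemma 3.3 and (2), width $w$ suffices with probability at most $4\exp(-C_1wd\log n)\le4/n^2\le1/n$. Narrower layers can be padded to width $w$. ∎

### B.2 Proofs of Section 4

#### B.2.1 A covering lemma

Let $(\Sigma,\nu)$ be a probability space, and consider a family of subsets of $\Sigma$ indexed by a random parameter $h$. Let $\tau_M$ be the least number of these sets needed to cover $M$ independent samples from $\nu$. We assume measurability, which holds in our application because the sets are semialgebraic. Inner products and norms are those of $L^2(\nu)$.

**Lemma B.1.** Let $B\ge1$, $L\ge4$ and $\varepsilon=e^{-L}$. Suppose that $\varphi_h\ge0$ vanishes outside the set indexed by $h$, that $W$ is a bounded function on $\Sigma$, and that:

1. $\mathbb E_h\varphi_h=1$ and $\varphi_h\le W$ pointwise, with $\nu(W)\le B$;
2. $\operatorname{Var}_h\nu(\varphi_h)\le\varepsilon$ and $\operatorname{Var}_h\nu(W\varphi_h)\le\varepsilon B^2$;
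3. the kernel $\kappa(\sigma,\sigma')=\operatorname{Cov}_h(\varphi_h(\sigma),\varphi_h(\sigma'))$ satisfies $\iint\kappa^2\,d\nu\,d\nu\le\varepsilon B$.

Then $\mathbb E\tau_M\le200B$ for every $M\le BL$.

*Proof.* **1. Normalization.** Put $\alpha_h=\nu(\varphi_h)$. Call $h$ good if $\alpha_h\ge1/2$ and $\nu(W\varphi_h)\le2B$. By Chebyshev's inequality, $h$ is bad with probability at most $5\varepsilon$.

Let $\zeta=\mathbb E_h[\varphi_h\mathbf 1_{\rm bad}]$, a function with values in $[0,1]$. By Cauchy–Schwarz,
$$\gamma:=\nu(\zeta)=\mathbb E[\alpha_h\mathbf 1_{\rm bad}]\le5\varepsilon+\sqrt5\,\varepsilon\le8\varepsilon .$$
Reweight the law of $h$ by $\alpha_h\mathbf 1_{\rm good}/(1-\gamma)$, and write $\mathbb E'$ for the resulting expectation. For good $h$, define
$$\psi_h=(1-\gamma)\varphi_h/\alpha_h+\zeta .$$
Then $\nu(\psi_h)=1$, $\mathbb E'\psi_h=1$ and $\|\psi_h\|\le2\sqrt{2B}+1\le4\sqrt B$. A sample from $\psi_h\nu$ is covered by $h$ with probability at least $1-\gamma$.

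**2. Correlations.** Draw $h,h'$ independently from the reweighted law, and let $r=\langle\psi_h-1,\psi_{h'}-1\rangle$. We claim that
$$\mathbb E'r=0,\qquad|r|\le16B,\qquad\mathbb E'r^2\le4\varepsilon B.\tag{3}$$
The first two statements follow from Step 1. For the third, let $S$ be the operator with kernel $\kappa$, let $S'$ be the covariance operator of $\psi_h$, and let $P$ project onto mean-zero functions. For every $f$,
$$\langle S'f,f\rangle=\operatorname{Var}'\Big(\frac{1-\gamma}{\alpha_h}\langle\varphi_h,Pf\rangle\Big)\le2\,\mathbb E\langle\varphi_h,Pf\rangle^2=2\langle PSPf,f\rangle .$$
The Hilbert–Schmidt norm is monotone on positive operators. Hence $\mathbb E'r^2=\|S'\|_{\rm HS}^2\le4\|S\|_{\rm HS}^2\le4\varepsilon B$.

**3. Planting.** Let $1\le k\le M$. Draw $h$ from the reweighted law and choose a uniform $k$-subset $J\subset[M]$. Independently draw $\sigma_i$ from $\psi_h\nu$ for $i\in J$, and from $\nu$ otherwise. Let $\mathcal L$ be the density of the resulting law with respect to $\nu^M$.

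For an independent copy $J'$,
$$\mathbb E\mathcal L^2=\mathbb E'(1+r)^{|J\cap J'|},\qquad\mathbb E\binom{|J\cap J'|}{j}=\frac{\binom kj^2}{\binom Mj}\le\binom kj\Big(\frac kM\Big)^j .$$
Expand the power and use (3). The linear term vanishes, so
$$\operatorname{Var}\mathcal L\le4\varepsilon B\sum_{j\ge2}\binom kj\Big(\frac kM\Big)^j(16B)^{j-2}\le\frac\varepsilon B\Big(1+\frac{16Bk}M\Big)^k .$$

Put $a(M)=\mathbb E\tau_M$. A planted sample can be covered by $h$, one set for each planted point that $h$ misses, and an optimal cover of the other $M-k$ points. Thus $\mathbb E[\mathcal L\tau_M]\le1+k\gamma+a(M-k)$.

Changing one sample changes $\tau_M$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}\tau_M\le M$. Applying Cauchy–Schwarz to $\operatorname{Cov}(\mathcal L,\tau_M)$ and using $M\le BL$, we obtain
$$a(M)\le a(M-k)+1+8k\varepsilon+\sqrt{L\varepsilon\,(1+16Bk/M)^k}.$$
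In particular,
$$a(M)\le a(M-k)+3\quad\text{if }k\le L\text{ and }k\log(1+16BL/M)\le L/2.\tag{4}$$

**4. Summation.** Suppose $BL2^{-j-1}<M\le BL2^{-j}$ for an integer $j\ge0$. Then $\log(1+16BL/M)\le j+4$. Apply (4) with $k=\min\{M,\lfloor L/(2j+8)\rfloor\}$. If this number is zero, use $a(M)\le a(M-1)+1$ instead. Either step costs at most $3$ and removes at least $\min\{M,L/(4j+16)\}$ points.

Let $b_j=B(4j+16)2^{-j}$. At most $1+b_j/2$ steps start in range $j$. If $b_j\le1$, a step starting there removes all remaining points. The total number of steps is thus at most $1+\frac32\sum_jb_j=1+60B$. ∎

#### B.2.2 Periodic families of parallel hyperplanes

For quantized neurons, let $\Theta=\{1/K,2/K,\dots,1\}$. For LIF neurons, fix $\beta=\vartheta=1$ and $u(0)=0$, and let $\Theta$ consist of the fractions in $(0,1]$ with denominator at most $T$. In this case $N(t)$ equals $\lfloor tz\rfloor$ clipped to $[0,t]$. For both types, the neuron distinguishes currents $z<z'$ whenever $\Theta$ meets $(z,z']$.

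In the LIF case, the number of coprime pairs in $[T]^2$ is $2|\Theta|-1$. This is at least $T^2(1-\sum_{p\text{ prime}}p^{-2})\ge T^2/2$. Hence
$$K/4\le T^2/4\le|\Theta|\le K\le T^2 .$$
Replacing $K$ by $|\Theta|$ increases $\Psi$ by at most a constant factor. **From now on we write $K=|\Theta|$.** We view $\Theta$ on the circle $\mathbb R/\mathbb Z$ and put $\mathrm e(t)=\exp(2\pi it)$.

**Lemma B.2.** The set $\Theta$ has the following properties.

(a) Every gap has length at least $1/(4K)$.

(b) For $t>0$, the gaps of length at least $t/K$ have total length at most $8/t$.

(c) For integers $k\ne0$, we have $|\sum_{\theta\in\Theta}\mathrm e(k\theta)|^2\le16K|k|$.

*Proof.* All three are immediate for equally spaced points.

Neighboring Farey fractions with denominators $q\le q'$ are at distance $1/(qq')$, and $q+q'>T$. This gives (a), and it shows that the gap is at most $2/(qT)$. A gap of length at least $t/K\ge t/T^2$ therefore has $q\le2T/t$. At most $2q$ gaps touch a fraction with denominator $q$. Summing over $q$ gives (b).

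The reduced fractions with denominator $q$ contribute the Ramanujan sum $\sum_{j\mid\gcd(q,k)}j\,\mu(q/j)$, where $\mu$ is the Möbius function. The whole sum has modulus at most $\sum_{j\mid k}j\lfloor T/j\rfloor\le2T\sqrt{|k|}$, which gives (c). ∎

The **comb** of an affine function $g$ is the family of hyperplanes $\{g=\theta\}$ with $\theta\in\Theta+\mathbb Z$. It cuts a pair with $g(x)<g(x')$ if $\Theta+\mathbb Z$ meets $(g(x),g(x')]$. If $g$ maps the cube into an interval of length $j$ with integer endpoints, then $j$ neurons separate all pairs cut by the comb.

**Lemma B.3 (Product partition).** Let $m\ge1$ be an integer and $Q=mK$. There is a $1/m$-periodic partition of $[0,1)$ into intervals $I$, separated from one another by $8m$ neurons, such that
$$\frac1{4Q}\le\omega:=\sum_I|I|^2\le\frac{C_0}Q,\qquad\sum_I|I|^3\le\frac{C_0^2}{Q^2},$$
where $C_0\ge1$.

*Proof.* Let $\Theta^*$ be the union of $\Theta$ and three independent uniform rotations of $\Theta$. By Lemma B.2(b), one rotation misses a given open arc of length $t/K$ with probability at most $8/t$. The gap of $\Theta^*$ containing a given point therefore has length at least $2t/K$ with probability at most $2(8/t)^3$. Its expected squared length is at most $C_0^2/K^2$.

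Averaging over the point, we can fix rotations for which the cubed gap lengths sum to at most $C_0^2/K^2$. Cut $[0,1)$ at $(\Theta^*+\mathbb Z)/m$. These four combs use at most $4(m+1)\le8m$ neurons, and the bound on the cubes follows by scaling. There are at most $4Q$ intervals, so Cauchy–Schwarz gives both bounds on $\omega$. ∎

#### B.2.3 Separating the remaining pairs

Use the partition of Lemma B.3 in both coordinates of the square. Let $\nu^*$ be the uniform distribution on pairs $(x,x')$ that lie in the same rectangle. Its density on this set is $\omega^{-2}\le16Q^2$.

**Lemma B.4.** If $Q\ge2$, the expected number of neurons needed to separate each of $M$ independent pairs from $\nu^*$ is at most $C(m+M/\log Q)$.

*Proof.* One neuron separates any single pair, so we may assume that $Q$ exceeds a large constant. Put $\Lambda=\log Q$. By splitting the pairs into groups, it suffices to prove a bound $Cm$ for $M\le m\Lambda$.

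**1. Restricting the displacement.** Let $\delta=x'-x$. The density bound and Markov's inequality give
$$\nu^*\Big(\|\delta\|_\infty<\frac1{\Lambda Q}\Big)\le\frac{64}{\Lambda^2},\qquad\nu^*\Big(\|\delta\|_\infty>\frac\Lambda Q\Big)\le\frac{2Q}{\Lambda\omega}\sum_I|I|^3\le\frac{8C_0^2}\Lambda .$$
Treating these pairs individually costs $O(m)$ neurons in expectation.

Exchanging the endpoints or the coordinates preserves $\nu^*$. The other pairs thus fall into four symmetric classes. It suffices to treat at most $m\Lambda$ independent samples from $\nu$, the law $\nu^*$ conditioned on
$$|\delta_2|\le\delta_1,\qquad1/(\Lambda Q)\le\delta_1\le\Lambda/Q.\tag{5}$$
This event has probability at least $1/8$. Hence $\nu$ has a density $p(x,\delta)\le128Q^2$, which is $1/m$-periodic in $x_1$. The region (5) has area at most $\Lambda^2/Q^2$.

**2. The random comb.** Let $h=(a,b)$ be uniform on $[0,\frac12]\times[0,1)$, and let $g_h(x)=x_1+ax_2+b$. Its comb costs three neurons. Put
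$$s=\tfrac14\min\{\delta_1,1/Q\},\qquad W=\frac1{Ks},\qquad f_\delta=W\,\mathbf 1_{\Theta+[-s,0)},\qquad\varphi_h(x,\delta)=f_\delta(g_h(x)),$$
where $f_\delta$ is a function on the circle.

Since $g_h(x')-g_h(x)\ge\delta_1/2\ge s$, the comb cuts the pair whenever $\varphi_h>0$. The $K$ arcs are disjoint by Lemma B.2(a), so $\mathbb E_h\varphi_h=1$. Moreover, $W\le4m\Lambda$ and
$$\nu(W)\le4m+\frac4K\cdot128Q^2\int_0^{1/Q}\frac{2\delta_1}{\delta_1}\,d\delta_1=1028m=:B.$$
This is condition 1 of Lemma B.1.

Let $c_\delta(k)$ be the Fourier coefficients of $f_\delta$. They satisfy $|c_\delta(k)|\le1$ and $\sum_k|c_\delta(k)|^2=W$. For $k\ne0$, Lemma B.2(c) gives
$$\frac{|c_\delta(k)|^2}{|k|}\le\eta_k:=\min\Big\{\frac1{|k|},\frac{16}K\Big\},\qquad\sum_{k\ne0}\eta_k^2\le\frac CK.\tag{6}$$

**3. Condition 2.** Fix $\delta$ and let $p_k(x_2)=\int_0^1p(x,\delta)\,\mathrm e(kx_1)\,dx_1$. By periodicity, $p_k=0$ unless $m\mid k$. We have
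$$\int\varphi_h(x,\delta)\,p(x,\delta)\,dx=\sum_{k\in m\mathbb Z}c_\delta(k)\,\mathrm e(kb)\int_0^1p_k(x_2)\,\mathrm e(kax_2)\,dx_2 .$$
The term $k=0$ does not depend on $h$. By Parseval's identity in $b$ and Plancherel's theorem in $a$, the variance of this expression is at most
$$\sum_{k\in m\mathbb Z\setminus\{0\}}\frac{2|c_\delta(k)|^2}{|k|}\int_0^1|p_k|^2\le2\min\Big\{\frac1m,\frac{16}K\Big\}(128Q^2)^2\le CQ^{4-1/2}.$$
The function $W$ depends only on $\delta$ and is at most $B\Lambda$. Minkowski's inequality over the region (5) therefore yields
$$\operatorname{Var}\nu(\varphi_h)\le C\Lambda^4Q^{-1/2},\qquad\operatorname{Var}\nu(W\varphi_h)\le CB^2\Lambda^6Q^{-1/2}.$$

**4. Condition 3.** Let $\chi(t)=\mathbb E\,\mathrm e(at)$, so that $\int_{\mathbb R}|\chi|^2=2$. For $\sigma=(x,\delta)$ and $\sigma'=(v,\delta')$,
$$\kappa(\sigma,\sigma')=\sum_{k\ne0}c_\delta(k)\overline{c_{\delta'}(k)}\,\mathrm e\big(k(x_1-v_1)\big)\,\chi\big(k(x_2-v_2)\big).$$
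Integrate the square first in $x_1$ and then in $x_2$. By (6) and Cauchy–Schwarz,
$$\iint\kappa^2\,dx\,dv\le2\sum_{k\ne0}|c_\delta(k)|^2\eta_k\le C\sqrt{W/K}\le Cm\sqrt{\Lambda/Q}.$$
The density and area bounds from Step 1 now give $\iint\kappa^2\,d\nu\,d\nu\le CB\Lambda^5Q^{-1/2}$.

For large $Q$, Lemma B.1 thus applies with $\varepsilon=Q^{-1/3}$ and $L=\Lambda/3$. Since $m\Lambda\le BL$, an expected $O(m)$ combs suffice. ∎

#### B.2.4 Completing the proof of Theorem 4.1

**1. Reducing the dimension.** Let $d'=\lceil2\ell\rceil+1$, so that $2\le d'\le2(1+\ell)$. If $d>d'$, use only the first $d'$ coordinates. In that dimension $Z\le2$, because $n^2\le(2K)^{d'}$. It therefore suffices to prove the bound $Cd\max\{1,Z\}$.

**2. Poissonization.** Replace $X$ by a Poisson process of intensity $2n$ on the cube. It contains at least $n$ points with probability at least $1-2/n\ge1/2$. Since $\operatorname{sep}$ is monotone under adding points, this loses at most a factor of two in expectation.

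Set
$$m=\lceil2C_0\max\{1,Z\}\rceil,\qquad Q=mK,\qquad Y=n^2(C_0/Q)^d .$$
We have $n\le n^2/\log n=Z^{d+1}K^d\le Q^{d+1}$. It follows that
$$Y\le2^{-d}m\log n\le m\log Q.\tag{7}$$

Apply Lemma B.3 in every coordinate, using $8md$ neurons. The resulting boxes $A$ contain independent Poisson numbers of points, with means $\lambda_A=2n\operatorname{vol}(A)$. Only pairs within a box remain to be separated.

**3. Boxes with at least three points.** Use one neuron for each pair in such a box. Since $\binom j2\le j(j-1)(j-2)/2$ for $j\ge3$, the expected cost is at most
$$\frac12\sum_A\lambda_A^3\le\frac{4Y^2}n\le\frac{m^2\log^2n}n\le Cm\,n^{-1/3}\log^2n.\tag{8}$$
The last inequality uses $Z\le n^{2/3}$, which holds because $d\ge2$.

**4. Boxes with exactly two points.** A box is of this kind with probability
$$e^{-\lambda_A}\lambda_A^2/2\le\frac{\lambda_A^2}{1+\lambda_A^2}\le1-e^{-\lambda_A^2}.$$
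Given this event, its two points are independent and uniform. We can thus embed all these pairs in a larger collection that has, independently for each $A$, a Poisson number of uniform pairs from $A\times A$ with mean $\lambda_A^2$.

The size $M$ of this collection is Poisson with mean $4n^2\omega^d\le4Y$. Given $M$, its pairs in random order are i.i.d., and their first two coordinates have law $\nu^*$. Let $\tau$ be the least number of neurons separating them. Lemma B.4 and (7) give $\mathbb E\tau\le Cm$.

The total expected width is at most $8md+Cm$, which proves the first assertion.

**5. High probability for $K=1$.** Given $M$, the variance of $\tau$ is at most $M$, and its mean is $1$-Lipschitz in $M$. Hence $\operatorname{Var}\tau\le8Y$. By (7) and Chebyshev's inequality,
$$\mathbb P(\tau>\mathbb E\tau+m)\le\frac{8\log n}{2^dm}\le16\log n\cdot e^{-\sqrt{\log n}} .$$
Here we used $m\ge n^{1/(d+1)}$ and $2^{d+1}n^{1/(d+1)}\ge e^{\sqrt{\log n}}$.

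By (8) and Markov's inequality, Step 3 uses more than $m$ neurons with probability $o(1)$. The Poisson sample has fewer than $n$ points with probability at most $2/n$. All three estimates are uniform in $d$, which proves the second assertion. ∎

## C Related works

**Memorization.** Vershynin (2020) and Rajput et al. (2021) use random first layers and give guarantees in terms of the minimum distance between samples. Rajput et al. also connect lower bounds for deep threshold networks to separation by hyperplanes. Dirksen et al. (2023) give constructions adapted to the geometry of the two classes. Our results concern the best possible first layer for a random sample.

**The lower bound.** Lemma 3.3 combines the counting argument for perfect hash families (see Fredman and Komlós, 1984) with an auxiliary sample in the manner of Vapnik and Chervonenkis (1971). The quadratic count of spike trains and the region formula are from Nguyen et al. (2025). Identity (1) gives another proof of their count.

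**The upper bound.** Starting from a grid and repairing its collisions is the strategy of Har-Peled and Jones (2018). Our improvement comes from repairing logarithmically many collisions at a time. Economical covers of regular hypergraphs are usually obtained by the nibble method, as in Alon et al. (2003). Lemma B.1 instead compares a planted model with an unplanted one, an idea familiar from Achlioptas and Coja-Oghlan (2008), through the standard second-moment calculation for mixtures (Ingster and Suslina, 2003). The appearance of Farey fractions for constant inputs is classical in sigma-delta modulation (Hein et al., 1992).
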